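\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Polynomial-size Transformers Are Nearly Bayes Optimal In-context\\ for Every Log-concave Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

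\begin{abstract}
How large must a Transformer be, and how many tasks must it see, before it predicts as well as a Bayesian who knows the pretraining prior? We answer this question for nonparametric regression with $n$ in-context examples and an arbitrary, unknown log-concave prior on a Besov ball of smoothness $\alpha$ in dimension $d$. No independence, curvature or parametric form is assumed. We prove that empirical risk minimisation over Transformers with $n^{\mathrm{poly}(1/\epsilon)}$ parameters, on $n^{\mathrm{poly}(1/\epsilon)}$ tasks, attains the exact Bayes risk up to an additive $\epsilon n^{-2\alpha/(2\alpha+d)}$. Conversely, every learner needs $n^{\epsilon^{-\Omega(1)}}$ tasks, and Transformers need that many parameters. Hence the gap to the Bayes risk can be made uniformly negligible relative to the minimax rate if and only if the number of tasks is superpolynomial in $n$. A mixture of Transformers gives the same guarantee adaptively over smoothness levels and under chi-squared distribution shift, relative to the Bayes risk of the test distribution. The main tool is a polynomial-size circuit that approximates the posterior mean of any log-concave signal in Gaussian noise.
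\end{abstract}

\section{Introduction}

The leading explanation of in-context learning (ICL) is Bayesian. Pretraining tasks are drawn from a prior $\pi$, the population loss is minimised by the posterior regression function $g_\pi$, and a well-trained Transformer should therefore be close to $g_\pi$ \citep{xie,muller}. \citet{ma} made this argument rigorous for nonparametric regression and deduced adaptivity and robustness to distribution shift. Their theorems hold for a sufficiently large model and a sufficiently large pretraining sample, and they raise the problem of quantifying both.

Several papers obtain minimax rates with polynomial resources by showing that a Transformer can emulate a classical estimator. A bound of this type is also satisfied by local polynomial regression, which uses nothing about the prior except its smoothness. It therefore does not tell us whether the model has learned the prior. For that, the risk must be compared with the Bayes risk itself, with leading constant one.

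There is good reason to expect this to be very expensive. At context length $n$, about $n^{d/(2\alpha+d)}$ coefficients of the regression function matter, so the prior is a distribution in a dimension that grows polynomially with $n$. Even under log-concavity, estimating such a distribution in Hellinger distance suffers from the curse of dimensionality \citep{kimsamworth}. Nor can a small network run a sampling algorithm on the prior density, since that density need not have a short description. We show that the cost is nevertheless polynomial.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Informal theorem.} \emph{For every log-concave prior on smooth regression functions, a Transformer of size $n^{\mathrm{poly}(1/\epsilon)}$, pretrained on $n^{\mathrm{poly}(1/\epsilon)}$ tasks, exceeds the Bayes risk by at most $\epsilon$ times the minimax rate. Both exponents must grow polynomially in $1/\epsilon$.}}}
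\end{center}

Our approach is to reveal the information in the prompt gradually and to track the posterior mean as a function of the resulting innovations. These are exactly Gaussian whatever the prior, and log-concavity makes the function Lipschitz, so a short Hermite expansion describes it. The difficulty is that the innovations must themselves be computed from earlier posterior means. We find a way of evaluating the expansion under which this feedback loop is stable.

\subsection{Contributions}
\begin{itemize}[leftmargin=2em,itemsep=0pt]
\item Theorem~\ref{thm:approx} shows that polynomial-size Transformers approximate the posterior regression function of every log-concave prior. Theorem~\ref{thm:erm} shows that empirical risk minimisation learns it from polynomially many tasks.
\item Theorem~\ref{thm:adapt} allows an arbitrary pretraining prior. A mixture of Transformers nearly attains the Bayes risk of every log-concave component of it, and of every chi-squared shift of such a component, at that component's own rate.
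\item Theorem~\ref{thm:lower} gives lower bounds on the number of tasks, for all learners, and on the size of the Transformer. Corollary~\ref{cor:law} gives the resulting scaling law.
\item Proposition~\ref{prop:denoise}, on which the upper bounds rest, constructs a nearly optimal denoiser of size $D^{\mathrm{poly}(1/\epsilon)}$ for any log-concave signal in $\R^D$. It does not involve Transformers.
\end{itemize}

\subsection{Related work}

\textbf{In-context learning}\;\; The closest work is \citet{ma}, whose architecture and chi-squared formulation of distribution shift we adopt. \citet{wakayama} bound the distance to $g_\pi$ quantitatively, assuming that $g_\pi$ satisfies a H\"older condition in the prompt uniformly over context lengths. Optimal or nearly optimal rates with explicit resources are proved by \citet{kim}, \citet{ching}, \citet{anato} and \citet{wang}; these bounds have unspecified constant or logarithmic factors. In-context selection by validation appears in \citet{bai}. The loss in Section~\ref{sec:adapt} is that of \citet{guzman}, and the idea of exploiting the fact that a loss minimiser cannot be improved by adding a small component follows \citet{blasiok}.

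\textbf{Log-concave measures and filtering}\;\; Our observation process is the stochastic localisation of \citet{eldan}, in the form described by \citet{elalaoui}. Its regularity as a function of the driving Brownian motion is studied by \citet{mikulincer}. Chaos expansions of nonlinear filters are classical \citep{ocone,lototsky}. \citet{mei} construct small denoising networks for graphical models by unrolling variational inference. \citet{bizeulklartag} study polynomial approximation under log-concave measures. The Gaussian approximation rate for strongly log-concave measures, announced by those authors, is treated in \citet[Theorem~40]{score}; we assume no curvature bound. We use the recent proof of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \citep{bkl}, which builds on work of Song and Zhang.

\section{Problem set-up and the Bayes gap}

Fix $d\in\mathbb N$, $R,\sigma>0$ and a distribution $P_X$ on $[0,1]^d$ whose density takes values in $[c_0,1/c_0]$ for some $c_0>0$. A \emph{task} is a continuous function $g:[0,1]^d\to[-R,R]$. It generates pairs $(X,Y)$ with $X\sim P_X$ and $Y=g(X)+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $X$. A prompt consists of $n$ independent examples $\cD_n=(X_i,Y_i)_{i=1}^n$ and an independent query $X$. The pretraining data $(\cD_n^{(t)},X^{(t)},Y^{(t)})_{t=1}^T$ come from $T$ tasks drawn independently from a prior $\pi$.

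For a test distribution $\mu$ on tasks and a predictor $f$, the \emph{ICL excess risk} is
\[
\cR_\mu(f)=\E_{g\sim\mu}\E\bigl[\{f(X,\cD_n)-g(X)\}^2\bigr].
\]
It is minimised by the posterior regression function $g_\mu(x,\cD_n)=\E_\mu\{g(x)\mid\cD_n\}$, and the minimum $\cR_\mu^*$ is the \emph{Bayes risk}. We study the \emph{Bayes gap}
\[
\cE_\mu(f)=\cR_\mu(f)-\cR_\mu^*=\E_{g\sim\mu}\E\bigl[\{f(X,\cD_n)-g_\mu(X,\cD_n)\}^2\bigr].
\]

For $\alpha>0$, let $\cG_\alpha$ be the set of tasks whose differences of order $\lfloor\alpha\rfloor+1$ satisfy $|\Delta_h^{\lfloor\alpha\rfloor+1}g(x)|\le R|h|^\alpha$ wherever they are defined. This is a ball in the Besov space $B^\alpha_{\infty,\infty}([0,1]^d)$. Write
\[
r_{n,\alpha}=n^{-2\alpha/(2\alpha+d)},\qquad \kappa_{n,\alpha}=\exp\bigl(n^{d/(8\alpha+4d)}\bigr).
\]

\begin{defn}
Let $\Pi_\alpha$ be the set of \emph{log-concave priors} on $\cG_\alpha$. These are the distributions whose image under every bounded linear map $C([0,1]^d)\to\R^k$, $k\in\mathbb N$, has a log-concave density on the affine hull of its support.
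\end{defn}

For $R$ large enough, $\Pi_\alpha$ contains the random wavelet series of \citet{ma} whenever their coefficients have log-concave densities, such as the uniform density. It contains Gaussian processes conditioned to lie in $\cG_\alpha$, and the uniform distribution on any finite-dimensional convex subset of $\cG_\alpha$. It is closed under conditioning on convex constraints and under reweighting by $e^{-V}$ for convex $V$. The coefficients of $g$ may therefore be dependent in complicated ways.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $d,R,\sigma,c_0$ and the smoothness levels involved. The threshold $n_0$ may also depend on $\epsilon$. None of them depends on the prior.

\section{Transformers, efficient approximation and learnability}

\subsection{Transformers}

We use the architecture of \citet{ma} with one head and ReLU activation. The depth, model dimension and feed-forward width all equal $S\ge d+2$. The input $Z\in\R^{(n+1)\times S}$ has rows $(X_i^\top,Y_i,0,\ldots,0)$ for the examples and $(X^\top,0,\ldots,0,1)$ for the query. Each of the $S$ blocks applies
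\[
Z\mapsto Z+\mathsf{Softmax}\bigl(ZQK^\top Z^\top/\sqrt S\bigr)ZV,\qquad\text{then}\qquad Z\mapsto Z+\mathsf{ReLU}(ZW_1+1_{n+1}v^\top)W_2,
\]
with its own unrestricted real parameters. The prediction is entry $d+1$ of the query row, clipped to $[-R,R]$. We write $\cF_S$ for this class, which has $O(S^3)$ parameters.

\subsection{Efficient approximation and learnability}

Let $n_2=\lceil n/\log n\rceil$ and $n_1=n-n_2$.

\begin{thm}\label{thm:approx}
Let $\alpha>0$, $\epsilon\in(0,1/2]$, $n\ge n_0$ and $S\ge n^{\epsilon^{-C}}$. For every $\nu\in\Pi_\alpha$ and every $\mu$ with $\chi^2(\mu,\nu)\le\kappa_{n,\alpha}$, there exists $f\in\cF_S$ such that
\[
\cR_\mu(f)\le\cR_\mu^*+\epsilon\,r_{n,\alpha}.
\]
This remains true if $f$ receives only the first $n_1$ examples.
\end{thm}

Taking $\mu=\nu$ gives a quantitative counterpart, for log-concave priors, of Theorem~3.1 of \citet{ma}. We outline the proof, which is in Appendices~\ref{app:denoise} and~\ref{app:approx}.

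After a projection, the problem is to estimate a log-concave vector $U\in\R^D$, with covariance at most the identity, from $\theta_t=tU+W_t$, $t\le\tau$, where $W$ is a Brownian motion. If $a_t$ is the posterior mean at time $t$, then the innovation $B_t=\theta_t-\int_0^ta_s\dd s$ is again a Brownian motion. We approximate $a_t$ by a polynomial in a number of increments of $B$ that does not depend on $D$. The proof then has three ingredients.

First, we can only feed this polynomial an estimate of $B$, and a polynomial that is accurate on Gaussian inputs can be very inaccurate nearby. We therefore contract its coefficient tensor with one increment at a time, truncating singular values before each contraction. The resulting circuit is as stable under non-anticipating perturbations as the Lipschitz function it approximates, however accurate the approximation is (Lemma~\ref{lem:chain}).

Second, the available Lipschitz bound is $1/t$, which blows up at time zero. By separating off the observed quantity $\theta_t/(2t)$, we limit the amplification of an error made at time $t_*$ to $\sqrt{\tau/t_*}$.

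Third, by the KLS theorem, the posterior mean before time $t_*$ is linear up to an error $O(t_*\sqrt D)$. The amplified error is thus $O(\sqrt{\tau t_*D})$, which is small when $t_*$ is small.

Now let $\hat f_T$ minimise $T^{-1}\sum_{t=1}^T\{Y^{(t)}-f(X^{(t)},\cD_n^{(t)})\}^2$ over $f\in\cF_S$, to within $1/T$.

\begin{thm}\label{thm:erm}
Let $\alpha>0$, $\epsilon\in(0,1/2]$, $n\ge n_0$, $S\ge n^{\epsilon^{-C}}$ and $T\ge S^C$. Then
\[
\sup_{\pi\in\Pi_\alpha}\E\,\cE_\pi(\hat f_T)\le2\epsilon\,r_{n,\alpha}.
\]
\end{thm}

Whenever $\cR_\pi^*$ is of order $r_{n,\alpha}$, as it is for wavelet priors \citep[Theorem~4.4]{ma}, the risk of $\hat f_T$ is therefore at most $\{1+O(\epsilon)\}\cR_\pi^*$.

\section{In-context adaptivity, distributional robustness and lower bounds}

\subsection{Adaptivity and robustness}\label{sec:adapt}

Suppose now that $\pi$ contains tasks of several difficulties. An error of $\epsilon r_{n,\alpha}$ on the hard tasks exceeds the entire risk on the easy ones, so a bound on the average Bayes gap is no longer enough. We instead pretrain $K$ Transformers jointly and let the prompt choose among them. For $f\in\cF_S$, define the in-context validation loss
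\[
\ell(f;\cD_n)=\frac1{n_2}\sum_{i=n_1+1}^n\{Y_i-f(X_i,\cD_{n_1})\}^2.
\]
Let $(\hat f_1,\ldots,\hat f_K)$ minimise $T^{-1}\sum_{t=1}^T\min_{k\le K}\ell(f_k;\cD_n^{(t)})$ over $\cF_S^K$, to within $1/T$. At test time, predict $\tilde f_T(x,\cD_n)=\hat f_{\hat k}(x,\cD_{n_1})$, where $\hat k$ minimises $\ell(\hat f_k;\cD_n)$. No difficulty labels are used and no parameters are updated at test time.

\begin{thm}\label{thm:adapt}
Let $\mathcal A\subset(0,\infty)$ be finite, $\epsilon\in(0,1/2]$, $n\ge n_0$ and $1\le\kappa\le\min_{\beta\in\mathcal A}\kappa_{n,\beta}$. Take $K=\lceil\kappa^2n^4\rceil$, $S\ge n^{\epsilon^{-C}}$ and $T\ge(\kappa S)^C$. Then, for every pretraining prior $\pi$, every $\beta\in\mathcal A$, every $\nu\in\Pi_\beta$ and every $\mu$ with $\chi^2(\mu,\nu)\le\kappa$ and $\chi^2(\mu,\pi)\le\kappa$,
\[
\E\,\cR_\mu(\tilde f_T)\le\cR_\mu^*+2\epsilon\,r_{n,\beta}.
\]
\end{thm}

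If $\pi=\sum_\alpha\lambda_\alpha\pi_\alpha$ with $\pi_\beta\in\Pi_\beta$, the theorem covers every $\mu$ with $1+\chi^2(\mu,\pi_\beta)\le\lambda_\beta\kappa$. The other components need not be log-concave or smooth. The resources remain polynomial when the shift is polynomially large and the component is polynomially rare. The benchmark $\cR_\mu^*$ is the risk of the best predictor that knows $\mu$.

\subsection{Lower bounds on pretraining and model size}

A \emph{learner} is any measurable, possibly randomised, map from the pretraining data to a predictor.

\begin{thm}\label{thm:lower}
Let $\alpha>0$, $\epsilon\in(0,c]$ and $n\ge n_0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $T\le n^{c\epsilon^{-1/21}}$, then every learner $\hat f$ satisfies $\sup_{\pi\in\Pi_\alpha}\E\,\cE_\pi(\hat f)\ge\epsilon\,r_{n,\alpha}$.
\item If $S\le n^{c\epsilon^{-1/21}}$, then $\sup_{\pi\in\Pi_\alpha}\inf_{f\in\cF_S}\cE_\pi(f)\ge\epsilon\,r_{n,\alpha}$.
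\end{enumerate}
\end{thm}

Part (a) holds even if the learner sees its pretraining regression functions without noise. Define
\[
\mathfrak M(n,T)=r_{n,\alpha}^{-1}\inf_{\hat f}\sup_{\pi\in\Pi_\alpha}\E\,\cE_\pi(\hat f),
\]
where the infimum is over all learners. Theorems~\ref{thm:erm} and~\ref{thm:lower} give the following immediately.

\begin{cor}\label{cor:law}
For every integer $k\ge C$,
\[
ck^{-21}\le\liminf_{n\to\infty}\mathfrak M(n,n^k)\le\limsup_{n\to\infty}\mathfrak M(n,n^k)\le Ck^{-c}.
\]
In particular, $\mathfrak M(n,T_n)\to0$ if and only if $\log T_n/\log n\to\infty$.
\end{cor}

Thus, once the optimal rate has been reached, the worst-case Bayes gap decays between two powers of $\log n/\log T$. Arguments that need $\cE_\pi$ to be polynomially smaller than $r_{n,\alpha}$, as do the proofs of adaptivity in \citet{ma}, cannot be carried out uniformly over $\Pi_\alpha$ with polynomial resources.

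\section{Conclusion}

For log-concave priors, Bayesian in-context prediction to any fixed fraction of the minimax rate has polynomial cost in both parameters and tasks, and the degree of the polynomial must grow with the accuracy.

The powers of $1/\epsilon$ in our upper and lower bounds do not match, and we have not optimised them. Our results concern empirical risk minimisers and say nothing about training dynamics. Our construction has polynomial depth, and Theorem~\ref{thm:adapt} uses several Transformers. It would be interesting to remove these last two features, and to treat multi-index priors with a random index space.

\appendix

\section{Notation and standard facts}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|V\|=(\E|V|^2)^{1/2}$ for the $L^2$ norm of a random one, and $\|\cdot\|_X$ for the norm of $L^2(P_X)$. Mutual information is $I(\cdot\,;\cdot)$, and $\mmse(U\mid\cS)=\|U-\E(U\mid\cS)\|^2$.

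Let $p$ be a compactly supported distribution on $\R^D$. Let $a_p(t,\theta)$ and $A_p(t,\theta)=\nabla_\theta a_p(t,\theta)$ be the mean and covariance of the distribution proportional to $e^{\langle\theta,u\rangle-t|u|^2/2}p(\mathrm du)$. Suppose that $U\sim p$ and $\theta_t=tU+W_t$, where $W$ is an independent standard Brownian motion. Then $\theta_t$ is sufficient for the path up to time $t$, and $a_p(t,\theta_t)=\E(U\mid\theta_t)$. Write $p_t$ for the law of $\theta_t$ and $M_p(t)=\mmse(U\mid\theta_t)$. We use four facts.

\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item \label{f1} The process $B_t=\theta_t-\int_0^ta_p(s,\theta_s)\dd s$ is a Brownian motion in the filtration of $\theta$, and $\mathrm da_p(t,\theta_t)=A_p(t,\theta_t)\dd B_t$ \citep[Chapters~7--8]{liptser}. Hence $M_p'(t)=-\|A_p(t,\theta_t)\|^2$.

\item \label{f2} For any compactly supported $q$, and any $\cS$ such that $(U,\cS)$ is independent of $W$,
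\begin{align*}
\int_0^t\|a_p(s,\theta_s)-a_q(s,\theta_s)\|^2\dd s&=2\KL(p_t,q_t),\\
\int_0^t\{\mmse(U\mid\theta_s)-\mmse(U\mid\theta_s,\cS)\}\dd s&=2I(\cS;\theta_t).
\end{align*}
The first identity is in \citet{verdu}. The second is the identity $I(U;\theta_t)=\frac12\int_0^tM_p$ of \citet{guo} minus its version conditional on $\cS$.

\item \label{f3} If $p$ is log-concave, then $0\preceq A_p(t,\theta)\preceq I/t$ \citep{brascamp}. By \ref{f1}, $M_p'(t)\ge-M_p(t)/t$, so $tM_p(t)$ is non-decreasing.

\item \label{f4} There is a universal $\psi\ge1$ such that $\mathrm{Var}_p(f)\le\psi\,\E_p|\nabla f|^2$ for all locally Lipschitz $f$, whenever $p$ is log-concave with $\Cov(p)\preceq I$ \citep[Theorem~1.1]{bkl}. Consequently $\E_p\exp(|f-\E_pf|/\sqrt\psi)\le6$ for $1$-Lipschitz $f$ \citep{bobkov}.
\end{enumerate}

\section{A small circuit for log-concave denoising}\label{app:denoise}

\subsection{Stable evaluation of a Hermite expansion}

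Let $\mathsf P_L$ truncate the singular values of a matrix at $L$. This is the Euclidean projection onto the convex set $\{J:\|J\|_{\mathrm{op}}\le L\}$. We read a vector $h\in\R^{j(D+1)}$ as a pair $(h^{(0)},h^{(1)})\in\R^j\times\R^{j\times D}$.

\begin{defn}
A \emph{clipped chain} of length $M$ is specified by $h_0\in\R^{D(D+1)^M}$ and $L_1,\ldots,L_M>0$. On inputs $y_1,\ldots,y_M\in\R^D$, it computes
\[
h_l=h_{l-1}^{(0)}+\mathsf P_{L_l}\bigl(h_{l-1}^{(1)}\bigr)y_l\in\R^{D(D+1)^{M-l}},\qquad l=1,\ldots,M,
\]
and outputs $h_M\in\R^D$.
\end{defn}

\begin{lemma}\label{lem:chain}
Let $F:(\R^D)^m\to\R^D$ be $q_j$-Lipschitz in its $j$th argument for each $j$, and let $\delta>0$ and $k\in\mathbb N$. There is a clipped chain $\hat F$ of length $mk$ with the following property, where $\hat F$ reads a path through its increments over consecutive intervals of length $\delta/k$, multiplied by $\sqrt{k/\delta}$. If $B$ is a Brownian motion in some filtration and $v$ is progressively measurable in that filtration, then
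\[
\Bigl\|\hat F\Bigl(B+\int_0^\cdot v_s\dd s\Bigr)-F(\Delta B)\Bigr\|\le k^{-1/4}\Bigl(D\delta\sum_{j=1}^mq_j^2\Bigr)^{1/2}+\sum_{j=1}^mq_j\int_{(j-1)\delta}^{j\delta}\|v_s\|\dd s,
\]
where $\Delta B=(B_{j\delta}-B_{(j-1)\delta})_{j=1}^m$. Moreover $|h_0|\le\|F(\Delta B)\|$.
\end{lemma}

\begin{proof}
Let $M=mk$. Write the inputs as $y_l=\xi_l+w_l$, where the standard Gaussian vector $\xi_l$ comes from $B$ and $w_l$ comes from $v$. If the $l$th short interval lies in $[(j-1)\delta,j\delta]$, put $L_l=q_j\sqrt{\delta/k}$. Then $F(\Delta B)=F_M(\xi_1,\ldots,\xi_M)$ for a function $F_M$ that is $L_l$-Lipschitz in its $l$th argument. Working backwards, define $F_{l-1}=(F_{l-1}^{(0)},F_{l-1}^{(1)})$ on $(\R^D)^{l-1}$ by
\[
F_{l-1}^{(0)}(x)=\E F_l(x,\xi_l),\qquad F_{l-1}^{(1)}(x)=\E\{F_l(x,\xi_l)\xi_l^\top\},
\]
and take $h_0=F_0$.

By Bessel's inequality, $|F_{l-1}(x)-F_{l-1}(x')|\le\|F_l(x,\xi_l)-F_l(x',\xi_l)\|$. Thus, although the dimension of its values grows as $l$ decreases, every $F_l$ is $L_i$-Lipschitz in its $i$th argument for $i\le l$. Gaussian integration by parts gives $F_{l-1}^{(1)}(x)=\E\nabla_{\xi_l}F_l(x,\xi_l)$, so $\|F_{l-1}^{(1)}(x)\|_{\mathrm{op}}\le L_l$. In particular, $\mathsf P_{L_l}$ fixes $F_{l-1}^{(1)}(x)$.

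Evaluate each $F_l$ at $(\xi_1,\ldots,\xi_l)$, and let $Q_l=F_l-F_{l-1}^{(0)}-F_{l-1}^{(1)}\xi_l$. Then
\[
h_l-F_l=\Bigl[h_{l-1}^{(0)}-F_{l-1}^{(0)}+\bigl\{\mathsf P_{L_l}(h_{l-1}^{(1)})-F_{l-1}^{(1)}\bigr\}\xi_l\Bigr]-Q_l+\mathsf P_{L_l}(h_{l-1}^{(1)})w_l.
\]
Condition on the past at the start of the $l$th short interval. Then $\xi_l$ is standard Gaussian, the square bracket is affine in $\xi_l$, and $Q_l$ is orthogonal to affine functions of $\xi_l$. Since $\mathsf P_{L_l}$ is a contraction, the bracket has $L^2$ norm at most $\|h_{l-1}-F_{l-1}\|$. Therefore
\[
\|h_l-F_l\|\le\bigl(\|h_{l-1}-F_{l-1}\|^2+\|Q_l\|^2\bigr)^{1/2}+L_l\|w_l\|.
\]
By induction, $\|h_M-F_M\|\le(\sum_l\|Q_l\|^2)^{1/2}+\sum_lL_l\|w_l\|$. The last sum is at most the second term in the lemma.

Since $\|F_l\|^2=\|F_{l-1}\|^2+\|Q_l\|^2$, we have $\sum_l\|Q_l\|^2=\|F_M\|^2-|F_0|^2$. Here $|F_0|$ is the norm of the projection of $F_M$ onto the functions that are affine in each $\xi_l$ separately. Let $F^{\mathbf i}$ be the Hermite component of $F(\Delta B)$ of degree $i_j$ in the $j$th long increment, where $\mathbf i=(i_1,\ldots,i_m)$, and write $|\mathbf i|_1=\sum_ji_j$. Each standardised long increment is $k^{-1/2}$ times a sum of $k$ of the $\xi_l$. The projection keeps the terms of $F^{\mathbf i}$ in which no short interval is used twice. It therefore keeps a fraction
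\[
\prod_{j=1}^m\frac{k(k-1)\cdots(k-i_j+1)}{k^{i_j}}\ge1-\min\Bigl(1,\frac{|\mathbf i|_1^2}{2k}\Bigr)\ge1-\frac{|\mathbf i|_1}{\sqrt k}
\]
of $\|F^{\mathbf i}\|^2$, and the projections for different $\mathbf i$ are orthogonal. Finally, $\sum_{\mathbf i}|\mathbf i|_1\|F^{\mathbf i}\|^2=\delta\|\nabla F(\Delta B)\|^2\le D\delta\sum_jq_j^2$.
\end{proof}

\subsection{Two consequences of the Poincar\'e inequality}

For the rest of this appendix, $p$ is log-concave and compactly supported, with mean zero and covariance $\Lambda\preceq I$. Let $a^{\mathrm{lin}}(t,\theta)=\Lambda(I+t\Lambda)^{-1}\theta$. When $U\sim p$, $a^{\mathrm{lin}}(t,\theta_t)$ is the best linear predictor of $U$ from the path up to time $t$.

\begin{lemma}\label{lem:linear}
If $U\sim p$, then $\|a_p(t,\theta_t)-a^{\mathrm{lin}}(t,\theta_t)\|\le2\psi t\sqrt D$.
\end{lemma}

\begin{proof}
Write the difference as $w=w(y)$, where $y=\theta_t/\sqrt t=\sqrt tU+Z$ and $Z$ is standard Gaussian. Then $\E w=0$ and $\E(wy^\top)=0$. Let $H(u)=\E w(\sqrt tu+Z)$, so that $\E H(U)=0$ and
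\[
\|w\|^2=\E\langle w,U\rangle=\E\langle H(U),U\rangle\le\sqrt D\,\|H(U)\|.
\]
Gaussian integration by parts gives $\E\nabla H(U)=\sqrt t\,\E(wZ^\top)=-t\,\E(wU^\top)$, which has norm at most $t\|w\|$ because $\Lambda\preceq I$. It also gives $\nabla^2H(u)=t\,\E\{w(\sqrt tu+Z)\otimes(ZZ^\top-I)\}$, so $\|\nabla^2H(U)\|^2\le2t^2\|w\|^2$ by Bessel's inequality. Applying \ref{f4} to the entries of $H$ and then of $\nabla H$, we obtain
\[
\|H(U)\|^2\le\psi\|\nabla H(U)\|^2\le\psi(1+2\psi)t^2\|w\|^2\le4\psi^2t^2\|w\|^2.\qedhere
\]
\end{proof}

Call a pair $(U,V)$ of bounded, possibly dependent, random vectors a \emph{$\rho$-perturbation} of $p$ if $\log\{2+\chi^2(\mathrm{Law}(U),p)\}\le\rho$ and $\|V\|\le\rho$.

\begin{lemma}\label{lem:transfer}
If $(U,V)$ is a $\rho$-perturbation of $p$ and $f\ge0$ is $1$-Lipschitz, then $\bigl|\|f(U+V)\|-(\E_pf^2)^{1/2}\bigr|\le C\rho$.
\end{lemma}

\begin{proof}
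By Cauchy--Schwarz and \ref{f4}, $\mathbb P(|f(U)-\E_pf|>s)\le(6e^{\rho-s/\sqrt\psi})^{1/2}$. Integrating gives $\|f(U)-\E_pf\|\le C\rho$. Also $\|f(U+V)-f(U)\|\le\rho$, $\mathrm{Var}_p(f)\le\psi$ and $\rho\ge\log2$.
\end{proof}

\subsection{The denoiser}

\begin{prop}\label{prop:denoise}
Let $\tau\in\mathbb N$, $\zeta\in(0,1)$ and $M=(2\tau/\zeta)^C$. There is a map $\Psi$, depending only on $p,\tau,\zeta$, that reads a path at no more than $M$ times in $[0,\tau]$ and is built from at most $M$ affine maps and clipped chains of length at most $M$, with the following property. If $(U,V)$ is a $\rho$-perturbation of $p$, independent of $W$, and $\theta_t=t(U+V)+W_t$, then
\[
\|\Psi(\theta)-U\|\le M_p(\tau)^{1/2}+\zeta\sqrt D+C_{\tau,\zeta}\,\rho,
\]
where $C_{\tau,\zeta}$ depends only on $\tau$ and $\zeta$.
\end{prop}

\begin{proof}
Let $t_*$ be the reciprocal of a positive integer and let $i_*,k\in\mathbb N$; all three are chosen at the end. Put $\delta=t_*/i_*$, $t_i=i\delta$ and $m=\tau/\delta$. Define
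\[
b_i=a^{\mathrm{lin}}(t_i,\cdot)\quad(0\le i<i_*),\qquad b_i=a_p(t_i,\cdot)\quad(i_*\le i\le m).
\]
By \ref{f3}, $b_i$ is $1$-Lipschitz in the first case and $(1/t_i)$-Lipschitz in the second.

\emph{Step 1: discretisation.} Let $p'$ be the law of $U+V$, and let $B$ be the innovation of $\theta$ under $p'$. For $s\in[t_i,t_{i+1})$, let $v_s=a_{p'}(s,\theta_s)-b_i(\theta_{t_i})$, so that
\begin{equation}\label{eq:path}
\mathrm d\theta_s=\{b_i(\theta_{t_i})+v_s\}\dd s+\mathrm dB_s.
\end{equation}
Consider $\|a_p(s,\theta_s)-b_i(\theta_{t_i})\|$, first in the case where the signal has law $p$. If $i\ge i_*$, it is at most $\sqrt{\delta D}/t_*$ by \ref{f1} and \ref{f3}. If $i<i_*$, it is at most $2\psi t_*\sqrt D+\sqrt{\delta D}$, by Lemma~\ref{lem:linear} and the Pythagorean identity
\[
\|a^{\mathrm{lin}}(s,\theta_s)-a^{\mathrm{lin}}(t_i,\theta_{t_i})\|^2=\operatorname{tr}\{\Lambda(I+t_i\Lambda)^{-1}-\Lambda(I+s\Lambda)^{-1}\}\le\delta D.
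\]
The function $u\mapsto\|a_p(s,su+W_s)-b_i(t_iu+W_{t_i})\|$ is $2$-Lipschitz. By Lemma~\ref{lem:transfer}, both bounds therefore hold under $p'$ after adding $C\rho$. Next, the chain rule and data processing give $\KL(p'_\tau,p_\tau)\le\rho+\tau\rho^2/2$. Hence $\int_0^\tau\|a_{p'}(s,\theta_s)-a_p(s,\theta_s)\|\dd s\le C\tau\rho$ by \ref{f2}. Altogether,
\begin{equation}\label{eq:v}
\int_0^\tau\|v_s\|\dd s\le2\psi t_*^2\sqrt D+\tau\sqrt{\delta D}/t_*+C\tau\rho.
\end{equation}

\emph{Step 2: Lipschitz functions of the innovation.} For $x=(x_1,\ldots,x_m)\in(\R^D)^m$, define $z_0=0$ and $z_{i+1}=z_i+\delta b_i(z_i)+x_{i+1}$. By \eqref{eq:path}, $\theta_{t_i}=z_i(\bar x)$, where $\bar x_j=B_{t_j}-B_{t_{j-1}}+\int_{t_{j-1}}^{t_j}v_s\dd s$.

Let $i\ge i_*$. For $i_*\le j\le i$, the map $z_i$ is Lipschitz in $x_j$ with constant $\prod_{l=j}^{i-1}(1+1/l)=i/j$. For $j<i_*$, the constant is at most $(1+\delta)^{i_*}i/i_*\le ei/i_*$. By \ref{f3}, the map $z\mapsto b_i(z)-z/(2t_i)$ has a symmetric Jacobian with eigenvalues in $[-1/(2t_i),1/(2t_i)]$. Thus
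\[
F_i(x_1,\ldots,x_i)=b_i(z_i)-\frac{z_i}{2t_i}
\]
is $q_j$-Lipschitz in $x_j$, where $q_j=1/(2t_j)$ for $j\ge i_*$ and $q_j=2/t_*$ for $j<i_*$. Let $\hat F_i$ be the clipped chain given by Lemma~\ref{lem:chain}.

\emph{Step 3: the feedback loop.} Define $\hat b_i=b_i(\theta_{t_i})$ for $i<i_*$, which is linear in $\theta$, and
\[
\hat b_i=\frac{\theta_{t_i}}{2t_i}+\hat F_i(\hat B)\quad(i_*\le i\le m),\qquad\text{where}\quad\hat B_t=\theta_t-\int_0^t\hat b_{\lfloor s/\delta\rfloor}\dd s.
\]
This is a valid recursion, since $\hat F_i$ reads $\hat B$ only on $[0,t_i]$. Set $\Psi(\theta)=\hat b_m$.

Let $e_i=\hat b_i-b_i(\theta_{t_i})$. Then $e_i=0$ for $i<i_*$, and $e_i=\hat F_i(\hat B)-F_i(\bar x)$ otherwise. By \eqref{eq:path}, $\hat B=B+\int_0^\cdot(v_s-e_{\lfloor s/\delta\rfloor})\dd s$, and the integrand is progressively measurable. Compare both $\hat F_i(\hat B)$ and $F_i(\bar x)$ with $F_i(\Delta B)$, using Lemma~\ref{lem:chain} for the first and the Lipschitz bounds for the second. As $q_j\le2/t_*$ for all $j$, this gives
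\[
\|e_i\|\le E+\sum_{j=i_*+1}^i\frac{\|e_{j-1}\|}{2j},\qquad E=\frac{2\sqrt{\tau D}}{k^{1/4}t_*}+\frac4{t_*}\int_0^\tau\|v_s\|\dd s.
\]
By induction, $\|e_m\|\le E\prod_{j=i_*+1}^m\{1+1/(2j)\}\le E\sqrt{\tau/t_*}$. Substituting \eqref{eq:v},
\[
\|e_m\|\le\Bigl(8\psi\sqrt{\tau t_*}+\frac{4\tau^{3/2}\delta^{1/2}}{t_*^{5/2}}+\frac{2\tau}{k^{1/4}t_*^{3/2}}\Bigr)\sqrt D+C(\tau/t_*)^{3/2}\rho.
\]
Choose $t_*$, then $i_*$, then $k$ so that each term in the bracket is at most $\zeta/3$. This is possible with $1/t_*$, $i_*$ and $k$ bounded by a power of $2\tau/\zeta$.

Finally, $u\mapsto\|a_p(\tau,\tau u+W_\tau)-u\|$ is $1$-Lipschitz by \ref{f3}. Lemma~\ref{lem:transfer} and $\|V\|\le\rho$ give $\|b_m(\theta_\tau)-U\|\le M_p(\tau)^{1/2}+C\rho$, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Fix $\eta\in(0,1/10)$, and write $r=r_{n,\alpha}$, $N=nr=n^{d/(2\alpha+d)}$ and $\kappa=\kappa_{n,\alpha}=\exp(N^{1/4})$. Constants $C$ do not depend on $\eta$. The notation $o(\cdot)$ refers to $n\to\infty$ with $\eta$ fixed, and is uniform in $\nu$ and $\mu$. We construct a Transformer with $S\le n^{\eta^{-C}}$ that uses $n'\in\{n_1,n\}$ examples and has risk at most $\cR_\mu^*+C\eta r$. The theorem then follows by taking $\eta=\epsilon/C$ and padding with zeros.

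\subsection{Reduction to finitely many coefficients}

Let $\mathcal V_J$ be the space of piecewise polynomials of degree at most $\lfloor\alpha\rfloor$ on the half-open dyadic cubes of side $2^{-J}$. By Whitney's inequality \citep{dekel}, each $g\in\cG_\alpha$ is within $C2^{-J\alpha}$ of $\mathcal V_J$ in supremum norm.

Take the least $J$ with $2^{-2J\alpha}\le\eta^3r$. Then $D'=\dim\mathcal V_J$ satisfies $N\le D'\le\eta^{-C}N$. For an $L^2(P_X)$-orthonormal basis $\phi=(\phi_j)_{j\le D'}$ of $\mathcal V_J$, write $g=\langle\gamma,\phi\rangle+g^\perp$ with $g^\perp$ orthogonal to $\mathcal V_J$. By Whitney's inequality and the equivalence of norms on polynomials,
\begin{equation}\label{eq:tail}
\|g^\perp\|_X^2\le C\eta^3r,\qquad\sup_x|\phi(x)|^2\le CD'.
\end{equation}
Under any distribution on $\cG_\alpha$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Cov(\gamma)$, or of any principal submatrix, satisfy
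\begin{equation}\label{eq:eig}
\lambda_j\le Cj^{-1-2\alpha/d}.
\end{equation}
Indeed, approximation by the coarser spaces shows that $\sum_{i>j}\lambda_i\le Cj^{-2\alpha/d}$. This sum is at least $j\lambda_{2j}$, and $\lambda_1\le R^2$.

Choose $\phi$ to diagonalise $\Cov_\nu(\gamma)$, with decreasing eigenvalues. Split $\gamma=(\gamma_H,\gamma_L)$ and $\phi=(\phi_H,\phi_L)$, where the first block has $D_H=\lceil\eta^3N\rceil$ entries and the second has $D=D'-D_H$. Let $\bar n=(1-3\eta)n$. By \eqref{eq:eig}, there is an integer $\tau\le\eta^{-C}$, not depending on $n$ or $\nu$, such that $\Cov_\nu(\gamma_L)\preceq\varsigma^2I$ with $\varsigma^2=\tau\sigma^2/\bar n$. Define
\[
U=(\gamma_L-\E_\nu\gamma_L)/\varsigma.
\]
Its law $p$ under $\nu$ satisfies the assumptions of Appendix~\ref{app:denoise}, and its law $\tilde p$ under $\mu$ satisfies $\chi^2(\tilde p,p)\le\kappa$. Comparison with the best linear predictor gives
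\begin{equation}\label{eq:M}
\varsigma^2M_p(\tau)\le\sum_{j\ge1}\min(Cj^{-1-2\alpha/d},\sigma^2/\bar n)\le Cr.
\end{equation}

Call the design \emph{good} if $G=(n')^{-1}\sum_{i\le n'}\phi(X_i)\phi(X_i)^\top$ satisfies $\|G-I\|_{\mathrm{op}}\le\eta$. By \eqref{eq:tail} and the matrix Chernoff inequality \citep[Theorem~1.1]{tropp}, this fails with probability at most $2D'\exp(-c\eta^2n/D')=o(r)$. From now on $g\sim\mu$.

\subsection{A randomised predictor}

Condition on a good design. The least squares estimator $(n'G)^{-1}\sum_i\phi(X_i)Y_i$ equals $\gamma+e$ plus independent $N(0,\sigma^2(n'G)^{-1})$ noise, where
\[
e=(n'G)^{-1}\sum_{i\le n'}\phi(X_i)g^\perp(X_i).
\]
Since $\E\{\phi(X)g^\perp(X)\mid g\}=0$, \eqref{eq:tail} gives $\E(|e|^21_{\mathrm{good}})\le CD'r/n=o(r)$.

For large $n$ we have $n'G\succeq(1-2\eta)nI$. Adding independent Gaussian noise with covariance $\sigma^2\{\bar n^{-1}I-(n'G)^{-1}\}$ therefore produces $\tilde\gamma=\gamma+e+\sigma\bar n^{-1/2}Z$, with $Z$ standard Gaussian and independent of $g$. With $V=e_L/\varsigma$,
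\[
\theta_\tau:=\tau(\tilde\gamma_L-\E_\nu\gamma_L)/\varsigma=\tau(U+V)+\sqrt\tau Z_L.
\]
Interpolating with an independent Brownian bridge gives a path $\theta_t=t(U+V)+W_t$.

Since $\varsigma^2D\le\eta^{-C}r$, we may take $\zeta=\eta^C$ so that $\varsigma^2\zeta^2D\le\eta^2r$. Let $\Psi$ be given by Proposition~\ref{prop:denoise}, and predict
\begin{equation}\label{eq:predictor}
\langle\tilde\gamma_H,\phi_H(x)\rangle+\langle\E_\nu\gamma_L+\varsigma\Psi(\theta),\phi_L(x)\rangle,
\end{equation}
clipped to $[-R,R]$. On a bad design, any prediction in $[-R,R]$ is allowed. Apply the proposition conditionally on the design, with $\rho=\log(2+\kappa)+\E(|V|^2\mid X_1,\ldots,X_{n'})^{1/2}$. Then $\varsigma^2\E(\rho^21_{\mathrm{good}})=o(r)$. By \eqref{eq:tail} and \eqref{eq:M}, the risk is at most
\begin{equation}\label{eq:upper}
\frac{\sigma^2D_H}{\bar n}+\bigl\{\varsigma M_p(\tau)^{1/2}+\eta\sqrt r+o(\sqrt r)\bigr\}^2+C\eta^3r+o(r)\le\varsigma^2M_p(\tau)+C\eta r.
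\end{equation}
In particular, $\cR_\mu^*\le Cr$.

\subsection{A matching bound on the Bayes risk}

By projection onto the span of $\phi_L$, we have $\cR_\mu^*\ge\varsigma^2\mmse(U\mid\cD_n)$. Condition on a good design with $n'=n$. Split each $Y_i$ into the three terms
\[
\langle\gamma_L,\phi_L(X_i)\rangle+\xi_i',\qquad\langle\gamma_H,\phi_H(X_i)\rangle+\xi_i'',\qquad g^\perp(X_i)+\xi_i''',
\]
with independent Gaussian errors of variances $(1-2\eta)\sigma^2$, $\eta\sigma^2$ and $\eta\sigma^2$. Revealing all three can only lower the Bayes risk. The first terms can be simulated from $\theta_{t'}=t'U+W_{t'}$ by adding noise, where
\[
t'=\frac{(1+\eta)n\varsigma^2}{(1-2\eta)\sigma^2}\in[\tau,(1+C\eta)\tau].
\]
Let $\cS$ consist of the second and third terms. The Gaussian maximum entropy bound and \eqref{eq:eig} give
\[
\iota:=I(g;\cS)\le\frac12\sum_{j\le D_H}\log\Bigl\{1+\frac C\eta\Bigl(\frac Nj\Bigr)^{1+2\alpha/d}\Bigr\}+\frac1{2\eta\sigma^2}\sum_{i\le n}\E_\mu\{g^\perp(X_i)^2\}.
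\]
Averaging over the design, $\E(\iota1_{\mathrm{good}})\le C\eta^3N\log(1/\eta)+C\eta^2N\le C\eta^2N$.

Given a good design, for each $s\in[t',t'+\eta\tau]$, the quantity $\mmse(U\mid\cD_n)$ is at least
\begin{align*}
\mmse(U\mid\theta_s,\cS)={}&\|U-a_p(s,\theta_s)\|^2-\|a_{\tilde p}(s,\theta_s)-a_p(s,\theta_s)\|^2\\
&-\{\mmse(U\mid\theta_s)-\mmse(U\mid\theta_s,\cS)\}.
\end{align*}
By Lemma~\ref{lem:transfer} and \ref{f3},
\[
\|U-a_p(s,\theta_s)\|\ge M_p(s)^{1/2}-C\log(2+\kappa),\qquad M_p(s)\ge(1-C\eta)M_p(\tau).
\]
The two subtracted terms are non-negative for all $s$. By \ref{f2} and data processing, their integrals are at most $2\log(1+\kappa)$ and $2\iota$. Average over $s$ and then over the design. Using \eqref{eq:M} and $\varsigma^2/\tau=\sigma^2/\bar n$, we obtain
\[
\cR_\mu^*\ge(1-C\eta)\varsigma^2M_p(\tau)-\frac{C\eta^2N}{\eta\bar n}-o(r)\ge\varsigma^2M_p(\tau)-C\eta r.
\]
With \eqref{eq:upper}, this shows that \eqref{eq:predictor} has risk at most $\cR_\mu^*+C\eta r$.

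\subsection{Implementation by a Transformer}

The auxiliary randomness in \eqref{eq:predictor} is a standard Gaussian vector of dimension at most $\eta^{-C}N\le n$. Its norm is at most $n$ with probability $1-o(1)$. We may therefore fix a value of norm at most $n$ at a cost of $o(r)$ in risk. The predictor is then a deterministic function of $\phi(x)$, $\sum_i\phi(X_i)\phi(X_i)^\top$ and $\sum_i\phi(X_i)Y_i$. As predictions are clipped, it suffices to compute it to accuracy $1/n$ outside an event of probability $o(r)$. We may thus assume that the design is good and that $\max_i|Y_i|\le n$.

Call a number \emph{moderate} if it is at most $n^{\eta^{-C}}$. The computation has at most $\eta^{-C}$ steps. Each is an affine map, a matrix--vector product, an application of $\mathsf P_L$, or the inverse or square root of a matrix with eigenvalues in $[n^{-2},n^2]$. All dimensions are moderate, the largest being of the form $D(D+1)^M$ with $M\le\eta^{-C}$. So are all stored constants: for the chains, use $|h_0|\le\|F_i(\Delta B)\|$ and $|a_p|\le2R/\varsigma$. Every matrix that multiplies a vector has moderate operator norm, so all intermediate values are moderate. Each step has a moderate Lipschitz constant near these values.

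Errors in the inputs and in the steps are therefore amplified by a moderate factor, and it suffices to work to an accuracy whose reciprocal is moderate. Each step can be computed to this accuracy in moderate time; for the three matrix functions one can use polynomial approximation on the spectrum. Hence a Boolean circuit of moderate size performs the computation. The same holds for the evaluation of $\phi$ from the leading binary digits of its argument, because rounding down to at least $J$ digits preserves the dyadic cube.

It remains to run these circuits in a Transformer.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item Each required digit of an input in $[-n,n]$ is a step function with a moderate number of jumps. Replace each jump by a steep ramp immediately to its left. One ReLU layer of moderate width then computes all digits exactly, unless an input falls on a ramp. Since the covariates and responses have densities, this event can be given probability $o(r)$.
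\item One feed-forward layer writes $\mathrm{NAND}(u,v)=\mathsf{ReLU}(1)-\mathsf{ReLU}(u+v-1)$ into an unused coordinate. Each example row can therefore compute integer codes for the entries of $\phi(X_i)\phi(X_i)^\top$ and $\phi(X_i)Y_i$. The query row, recognised by its last coordinate, sets its codes to zero.
\item One attention layer with zero query and key matrices averages the rows. With a value matrix that multiplies by $n'+1$, it writes the exact sums of the codes into unused coordinates. All other attention layers have zero value matrix.
\item Further feed-forward layers extract the digits of these sums, run the main circuit, and write the result in coordinate $d+1$.
\end{enumerate}
The depth and the widths are moderate, as required. \qed

\section{Proofs of Theorems~\ref{thm:erm} and~\ref{thm:adapt}}

Suppose that membership in a family of sets with $w$ real parameters can be decided with $t$ arithmetic operations, exponentials and comparisons. Then the family has VC dimension $O(w^2t^2)$ \citep[Theorem~8.14]{anthony}. Hence the subgraphs of both pretraining losses have VC dimension at most $(nSK)^C$, with $K=1$ for Theorem~\ref{thm:erm}. The losses are bounded by $(|Y|+R)^2$ and by $\Gamma=n_2^{-1}\sum_{i>n_1}(|Y_i|+R)^2$ respectively, and both envelopes have third moment at most $C$. By \citet[Theorems~2.6.7 and~2.14.1]{vdv}, the expected uniform deviation between the empirical and population losses is at most $(nSK)^C/\sqrt T$. Thus, for any $\pi$, the population loss $\mathcal L$ satisfies
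\begin{equation}\label{eq:gen}
\E\mathcal L(\text{empirical minimiser})-\inf\mathcal L\le(nSK)^C/\sqrt T.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Here $\mathcal L=\sigma^2+\cR_\pi$. Since $S\ge n$, the right-hand side of \eqref{eq:gen} is at most $1/n=o(r_{n,\alpha})$ when $T\ge S^C$. Apply Theorem~\ref{thm:approx} with $\mu=\nu=\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Let $f\in\cF_S$ be given by Theorem~\ref{thm:approx} for $\nu$ and $\mu$, with $n_1$ examples. Write $\ell_k=\ell(\hat f_k;\cD_n)$ and $Q=\{\min_k\ell_k-\ell(f;\cD_n)\}_+$.

We first show that $Q$ is small. Condition on the pretraining data. Deleting the $k$th Transformer increases the population loss by $\delta_k=\E_\pi(\min_{j\ne k}\ell_j-\min_j\ell_j)$. For each prompt, the integrand is non-zero for at most one $k$. Hence $\sum_k\delta_k\le\E_\pi\Gamma\le C$, and some $k$ has $\delta_k\le C/K$. Replacing $\hat f_k$ by $f$ changes the population loss by at most $\delta_k-\E_\pi Q$. By \eqref{eq:gen} and the choice of $T$,
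\[
\E\E_\pi Q\le C/K+(nSK)^C/\sqrt T\le C/K.
\]
Since $Q\le\Gamma$, two applications of Cauchy--Schwarz give
\[
\E\E_\mu Q\le\sqrt{1+\kappa}\,(\E\E_\pi Q)^{1/4}(\E_\pi\Gamma^3)^{1/4}\le C/n.
\]

We next bound the cost of selection. Let $u_k=\hat f_k(\cdot,\cD_{n_1})-g$ and $\Delta_k=\ell_k-n_2^{-1}\sum_{i>n_1}\xi_i^2$. Put $\eta=1/\log n$ and $\lambda=\eta/(2\sigma^2+2R^2)$. Condition on $g$, $\cD_{n_1}$ and the pretraining data. As $|u_k|\le2R$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\E e^{-\lambda\{u_k(X)^2-2u_k(X)\xi\}}=\E e^{-\lambda(1-2\lambda\sigma^2)u_k(X)^2}\le e^{-\lambda(1-\eta)\|u_k\|_X^2}.
\]
Thus $\E\exp[\lambda n_2\{(1-\eta)\|u_k\|_X^2-\Delta_k\}]\le1$ for every $k$. Summing over $k$ and applying Jensen's inequality,
\[
(1-\eta)\E\cR_\mu(\tilde f_T)\le\E\min_k\Delta_k+\frac{\log K}{\lambda n_2}\le\cR_\mu(f)+\frac Cn+\frac{C\log K\log^2n}n.
\]
The last two terms are $o(r_{n,\beta})$ because $\kappa\le\kappa_{n,\beta}$. Finally, $\cR_\mu(f)\le\cR_\mu^*+\epsilon r_{n,\beta}\le Cr_{n,\beta}$ and $\eta\to0$, which gives the result.
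\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We hide a random tensor in a log-concave prior, in the form of a high-temperature $k$-spin Gibbs measure. The tensor helps with prediction, but it has too many entries to be learned. Fix an even integer $k\ge8$. Constants $C,c$ do not depend on $k$, and $D$ is large in terms of $k$.

\subsection{A family of log-concave distributions}

Let $\cK=\{u\in\R^D:|u|\le\sqrt D,\ \max_j|u_j|\le C_1\sqrt k\}$. For a large universal $C_1$, the standard Gaussian conditioned on $[-C_1\sqrt k,C_1\sqrt k]$ has variance less than one and entropy at least $\frac12\log(2\pi e)-1/(20k)$. Apply the law of large numbers to the squared norm and the log-density of $D$ independent copies. Since the ball of radius $\sqrt D$ has volume at most $(2\pi e)^{D/2}$, we get
\begin{equation}\label{eq:vol}
\mathrm{Vol}(\cK)\ge e^{-D/(10k)}\,\mathrm{Vol}\{u:|u|\le\sqrt D\}.
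\end{equation}

Let $\omega$ be a standard Gaussian tensor in $(\R^D)^{\otimes k}$, and let $|\omega|_*$ be the supremum of $\langle\omega,x_1\otimes\cdots\otimes x_k\rangle$ over unit vectors. Call $\omega$ \emph{regular} if $|\omega|_*\le C_2k\sqrt D$. For a universal $C_2$, a union bound over $1/(2k)$-nets of the sphere shows that $\omega$ is regular with probability at least $1-e^{-D}$, and that $\E|\omega|_*\le C_2k\sqrt D$. With $\Phi(u)=D^{-(k-1)/2}u^{\otimes k}$ and $\lambda=1/(20C_2k^4)$, define
\[
p_\omega(u)\propto\exp\Bigl\{-\frac{|u|^2}{20k}+\lambda\langle\omega,\Phi(u)\rangle\Bigr\}1_\cK(u).
\]

Suppose that $\omega$ is regular. On $\cK$, the Hessian of $\lambda\langle\omega,\Phi\rangle$ has operator norm at most $\lambda k^2|\omega|_*/\sqrt D\le1/(20k)$. So $p_\omega$ is even and strongly log-concave with parameter $1/(20k)$. In particular, its unit linear functionals are centred and sub-Gaussian with variance parameter $20k$. The exponent also oscillates by at most $D/(10k)$ on $\cK$. With \eqref{eq:vol}, this gives $p_\omega\{|u|\le(1-1/k)\sqrt D\}\le e^{-4D/(5k)}$.

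Let $U,U'$ be independent draws from $p_\omega$, given $\omega$. Irregular tensors have probability at most $e^{-D}$, and $|\Phi|^2\le D$ on $\cK$. Averaging over all $\omega$ and using $(1-1/k)^{2k}\ge1/16$, we obtain
\[
\E|\Phi(U)|^2\ge D/17,\qquad\E\langle\Phi(U),\Phi(U')\rangle=D^{1-k}\E\langle U,U'\rangle^k\le C_kD^{1-k/2},
\]
where $C_k$ depends only on $k$. Gaussian integration by parts in $\omega$ then yields
\[
\E\langle\omega,\Phi(U)\rangle=\lambda\E\{|\Phi(U)|^2-\langle\Phi(U),\Phi(U')\rangle\}\ge\lambda D/20.
\]

\subsection{The tensor remains informative after pretraining}

Let $\theta_t=tU+W_t$ for $t\le k^2$. Given $U$, the vectors $y_j=(\theta_{jk}-\theta_{(j-1)k})/k$, $j\le k$, are independent $N(U,I/k)$. So $\hat\Phi=D^{-(k-1)/2}y_1\otimes\cdots\otimes y_k$ satisfies $\E(\hat\Phi\mid U,\omega)=\Phi(U)$ and $\E|\hat\Phi|^2\le(1+1/k)^kD\le eD$.

Let $\Theta$ consist of $T'=D^{k/2-1}$ copies of this path, independent given $\omega$, and let $\Sigma$ be the sum of the corresponding copies of $\hat\Phi$. Then
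\[
\E\langle\omega,\Sigma\rangle\ge\lambda T'D/20,\qquad\E|\Sigma|^2\le eT'D+C_k(T')^2D^{1-k/2}\le3T'D.
\]
A distribution with mean $x$ has Kullback--Leibler divergence at least $|x|^2/2$ from the standard Gaussian. With Cauchy--Schwarz, this gives
\[
I(\omega;\Theta)\ge\tfrac12\|\E(\omega\mid\Theta)\|^2\ge\lambda^2T'D/2400.
\]

Let $\cS$ consist of $T\le D^{k/2-2}$ further independent draws from $p_\omega$. Bounding the divergence by the oscillation of the exponent gives $I(\omega;\cS)\le T\,\E\KL(p_\omega,\mathrm{Unif}(\cK))\le TD\le T'$. By conditional independence,
\[
T'I(\omega;\theta_{k^2}\mid\cS)\ge I(\omega;\Theta\mid\cS)\ge I(\omega;\Theta)-I(\omega;\cS),
\]
so $I(\omega;\theta_{k^2}\mid\cS)\ge ck^{-8}D$.

Define $m_1(t)=\mmse(U\mid\theta_t,\cS)$ and $m_2(t)=\mmse(U\mid\theta_t,\omega)$, which both lie in $[0,D]$. By \ref{f2}, applied conditionally on $\cS$, we have $\int_0^{k^2}(m_1-m_2)\ge ck^{-8}D$. Let $\eta=1/\log D$. Rescaling the arguments of $m_1$ and $m_2$ by $1+\eta$ and $1-\eta$ changes this integral by $o(D)$, and an initial interval of length $s$ contributes at most $sD$. Hence there exists $t\in[ck^{-8},k^2]$ with
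\begin{equation}\label{eq:gap}
m_1\bigl((1+\eta)t\bigr)-m_2\bigl((1-\eta)t\bigr)\ge ck^{-10}D.
\end{equation}

\subsection{Embedding in the regression model}

Let $D$ be the largest $d$th power not exceeding $c_1k^{-3}n^{d/(2\alpha+d)}$. Divide $[0,1]^d$ into $D$ equal cubes. Let $\phi_j$ be a fixed smooth bump function, rescaled to be supported inside the $j$th cube and normalised in $L^2(P_X)$. For $u\in\cK$, set
\[
g_u=\sigma\sqrt{t/n}\sum_{j=1}^Du_j\phi_j.
\]
The bumps in this sum have width $D^{-1/d}$ and height at most $Ck^{3/2}\sqrt{D/n}\le C\sqrt{c_1}D^{-\alpha/d}$. Hence $g_u\in\cG_\alpha$ if $c_1$ is a small enough constant. The law $\pi_\omega$ of $g_U$, with $U\sim p_\omega$, therefore belongs to $\Pi_\alpha$ for regular $\omega$.

Given the design, the test examples are equivalent to observing each $U_j$ in independent Gaussian noise of precision $tn^{-1}\sum_i\phi_j(X_i)^2$. By Bernstein's inequality and a union bound, all these precisions lie in $[(1-\eta)t,(1+\eta)t]$ with probability $1-o(1)$. The pretraining data can be simulated from $\cS$. Averaging over $\omega$, we deduce that every learner satisfies
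\[
\E\cR_{\pi_\omega}(\hat f)\ge\frac{\sigma^2t}n\bigl\{m_1\bigl((1+\eta)t\bigr)-o(D)\bigr\},\qquad\text{while}\qquad\E\cR_{\pi_\omega}^*\le\frac{\sigma^2t}n\bigl\{m_2\bigl((1-\eta)t\bigr)+o(D)\bigr\}.
\]
By \eqref{eq:gap}, the average Bayes gap is at least $ck^{-18}D/n\ge ck^{-21}r_{n,\alpha}$. We may clip $\hat f$ to $[-R,R]$ without increasing its risk, and then irregular tensors contribute at most $4R^2e^{-D}=o(r_{n,\alpha})$. So some regular $\omega$ has $\E\,\cE_{\pi_\omega}(\hat f)\ge ck^{-21}r_{n,\alpha}$.

This holds for all $T\le D^{k/2-2}$, and so for all $T\le n^{ck}$ when $n$ is large. Taking the largest even $k$ with $ck^{-21}\ge\epsilon$ proves (a).

For (b), apply (a), with $2\epsilon$ in place of $\epsilon$, to the empirical risk minimiser over $\cF_S$ with $T=\lceil(nS)^C\rceil$. This is permitted after decreasing the constant $c$ in the theorem. By \eqref{eq:gen}, $\E\,\cE_\pi(\hat f_T)\le\inf_{f\in\cF_S}\cE_\pi(f)+1/n$ for every $\pi$, and $1/n\le\epsilon r_{n,\alpha}$ for large $n$. \qed

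\end{document}
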